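# Iteration Complexity of Approximating Dispatchable Regions in Three-Phase Networks by Cutting Every Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed dispatchable region of a three-phase network can be approximated from outside by solving a dual semidefinite program (SDP) at every vertex of a polytope, adding all the resulting cuts, and repeating. In this paper, we determine how many iterations this takes. With $d$ renewable generators, an initial cube of side $\Delta$, and tolerance $\epsilon$, the algorithm stops within $O(d\log(d\Delta/\epsilon))$ iterations. The constant is absolute: it does not depend on the size, topology, admittances, or operating limits of the network, and no strict feasibility is assumed. The proof uses a self-concordant barrier as a potential function and applies to every Lipschitz convex measure of infeasibility. Moreover, we construct a radial feeder on which the error after $c$ iterations is exactly $4^{-c/d}/324$. The worst-case iteration count is therefore $\Theta(d\log(1/\epsilon))$ for small $\epsilon$. By polarity, we also obtain a geometric rate for progressive vertex enumeration on any convex body.

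## Nomenclature

| Symbol | Meaning |
|---|---|
| $d$, $n$ | Number of renewable generators, and $n=d+1$. |
| $\Delta$, $R$ | Side and diameter of the initial cube. |
| $\epsilon$, $\gamma$ | Stopping tolerance, and relative accuracy of a cut. |
| $f(\mathbf u)$ | Minimum total limit violation at renewable output $\mathbf u$. |
| $\mathcal U$, $\mathcal U'$ | Dispatchable region and its SDP relaxation. |
| $P(c)$ | Polytope after $c$ iterations. |
| $E(c)$ | Maximum of $f$ on $P(c)$. |
| $T$ | Number of iterations that add cuts. |

## I. Introduction

An operator of a distribution network needs to know which renewable outputs can be absorbed without violating any limit. These outputs form the dispatchable region [1]. For unbalanced three-phase networks, Fang, Chen, and Zhao [2] approximate its SDP relaxation by an algorithm that extends the single-phase method of [3]. Each iteration evaluates all vertices of the current polytope and cuts off every infeasible one.

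The SDPs within an iteration are independent, whereas the iterations must be executed in order. The iteration count is thus the number of sequential stages and of vertex enumerations. It is proved in [2] that the polytopes are nested and contain the relaxed region, but no rate is given. On the IEEE 123-bus network with three renewable generators, the reported largest violations are 19.14, 2.11, 0.443, 0.195, 0.0541, and 0.0166. This raises a question: *is such geometric decay guaranteed, and what determines its rate?*

Existing rate results mainly concern *one cut per iteration*. The cuts go back to Kelley [4], and their use at the vertices of an outer approximation is the basis of Benson's algorithm [5]. Building on Kamenev's theory of adaptive approximation [6], Ararat, Ulus, and Umer [7] obtain error $O(k^{-2/(d-1)})$ after $k$ supporting cuts at farthest vertices. Alshahrani [8] treats $\ell_p$ norms in the same framework. These bounds are polynomial in $1/\epsilon$, with an exponent that grows with $d$. They also use hyperplanes that support the target set, which the cuts in [2] need not do.

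Less is known about *simultaneous refinement*. Progressive vertex enumeration [9] refines all facets of an inner approximation at once, and is shown there to terminate on polytopes. For $d=1$, the algorithm of [2] is Newton's method. Radzik's analysis [10] then gives a logarithmic bound, because the product of function value and slope falls by a factor of four per step. We are not aware of a logarithmic bound in general dimension.

Our contributions are as follows:

1. *A network-independent upper bound.* We prove geometric convergence, even with inexact dual solutions (Theorem 1). With exact solutions, the stopping test is met within $50(d+1)\ln\big(d(d+1)\Delta/\epsilon\big)$ iterations (Theorem 2).
2. *A matching lower bound on a radial feeder.* We give a network with voltage limits $[0.9,1.1]$ p.u. on which the algorithm takes exactly $\lceil d\log_4(1/(324\epsilon))\rceil$ iterations (Theorem 3). This happens although its relaxation is exact and its dispatchable region is a box.

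Section II recalls the region and the algorithm. Section III proves the upper bounds, Section IV shows that they are tight, and Section V concludes.

## II. Dispatchable Region and Polytopic Approximation

### A. SDP-Relaxed Dispatchable Region

We use the model of [2]. The network has buses $0,\dots,N$, phases $a,b,c$, and admittance matrix $\mathbf Y$. Bus 0 has the fixed voltage $\mathbf V_{\rm ref}\in\mathbb C^3$. A node is one phase of one bus.

The relaxation replaces the outer product $\mathbf V\mathbf V^{\sf H}$ of the voltage vector by a matrix $\mathbf W\succeq0$ whose root block is $\mathbf V_{\rm ref}\mathbf V_{\rm ref}^{\sf H}$. The net injection and squared voltage at node $k$ are
$$p_k+\mathrm iq_k=[\mathbf W\mathbf Y^{\sf H}]_{kk},\qquad v_k=\mathbf W_{kk}.$$
Renewable generators at $d$ non-root nodes have outputs $\mathbf u\in\mathbb R^d$, and $u_k=0$ at other nodes. Eliminating the slack variables of the feasibility problem in [2] gives its optimal value as
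$$f(\mathbf u)=\min_{\mathbf W}\sum_k\Big(\operatorname{dist}(p_k-u_k,[\underline p_k,\overline p_k])+\operatorname{dist}(q_k,[\underline q_k,\overline q_k])+\operatorname{dist}(v_k,[\underline v_k,\overline v_k])\Big),\tag{1}$$
where the sum runs over non-root nodes.

The relaxed region is $\mathcal U'=\{\mathbf u\ge0\mid f(\mathbf u)=0\}$. Requiring $\operatorname{rank}\mathbf W=1$ gives the dispatchable region $\mathcal U\subseteq\mathcal U'$.

### B. Polytopic Approximation Algorithm

In the dual of (1), $\mathbf u$ appears only in the objective, and does so affinely. Each dual feasible point therefore defines an affine function $\ell\le f$ on $\mathbb R^d$. By strong duality [2, Prop. 1], the supremum of these functions is $f$.

**Definition 1.** For $\gamma\in(0,1]$, a *$\gamma$-cut at $\mathbf w$* is an affine function $\ell$ with $\ell\le f$ on $\mathbb R^d$ and $\ell(\mathbf w)\ge\gamma f(\mathbf w)$.

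An optimal dual solution gives a 1-cut, that is, a tangent plane of $f$. A dual solver stopped early gives a $\gamma$-cut with $\gamma<1$. We call a point *unsafe* if $f>\epsilon$ there.

**Algorithm 1** (that of [2] when $\gamma=1$). Start from a cube $P(0)$ of side $\Delta$ with $\mathcal U'\subseteq P(0)\subseteq\mathbb R^d_{\ge0}$. For $c=0,1,\dots$:

1. If $P(c)$ has no unsafe vertex, set $T=c$ and stop.
2. Otherwise, compute a $\gamma$-cut $\ell_{\mathbf w}$ at each unsafe vertex $\mathbf w$, and set
$$P(c+1)=\{\mathbf u\in P(c)\mid\ell_{\mathbf w}(\mathbf u)\le0\text{ for all these }\mathbf w\}.$$

We put $P(c)=P(T)$ for $c>T$. The error is $E(c)=\max_{P(c)}f$, with $E(c)=0$ if $P(c)$ is empty. The same iteration can be run for any function $f$ and initial polytope $P(0)$ that satisfy the following assumption.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R_{\ge0}$ is convex. It is 1-Lipschitz for a norm in which $P(0)$ has diameter at most $R$.

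**Proposition 1.** *For every network, the function (1) satisfies Assumption 1 with $R=d\Delta$.*

*Proof:* The objective in (1) is jointly convex in $(\mathbf u,\mathbf W)$, and the feasible set is convex and independent of $\mathbf u$. Hence $f$ is convex. For each $\mathbf W$, the objective is 1-Lipschitz in $\mathbf u$ for the $\ell_1$ norm, so the same holds for $f$. The $\ell_1$ diameter of the cube is $d\Delta$. ∎

## III. Convergence of Polytopic Approximation

The error $E(c)$ need not fall by a fixed factor in each iteration, since a steep cut may remove only a thin slice. We instead construct a potential that falls by a fixed amount. Assumption 1 is in force throughout this section, and $n=d+1$.

### A. Preliminaries

Let $\psi(r)=r-1-\ln r$. This function decreases on $(0,1]$ and increases on $[1,\infty)$.

**Lemma 1.** *Let $\Omega\subsetneq\mathbb R^n$ be nonempty, open, and convex. There is a differentiable convex function $F$ on $\Omega$ such that, for every $X\in\Omega$:*

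*(a) For $Y\in\operatorname{cl}\Omega$, we have $\nabla F(X)\cdot(Y-X)\le n$.*

*(b) For $Y\in\Omega$ and every affine function $\sigma$ that is positive on $\Omega$,*
$$F(Y)\ge F(X)+\nabla F(X)\cdot(Y-X)+\psi\big(\sigma(Y)/\sigma(X)\big).$$

*(c) For $Y\in\operatorname{cl}\Omega$ and $\eta\in(0,1]$,*
$$F\big(\eta X+(1-\eta)Y\big)\le F(X)+n\ln(1/\eta).$$

*Proof:* We may assume that $\Omega$ contains no line. Otherwise we factor out its lineality space, along which every positive affine function is constant.

Lee and Yue [11, Thm. 2] prove that every line-free convex domain in $\mathbb R^n$ has a self-concordant barrier with parameter $n$, namely the universal barrier of Nesterov and Nemirovski. Let $F$ be this barrier. Every such barrier satisfies (a) [12, Thm. 4.2.4]. It also satisfies $X+h\in\Omega$ whenever $h^{\sf T}\nabla^2F(X)h<1$ [12, Thm. 4.1.5].

Since $\sigma$ is positive on this ellipsoid,
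$$(\nabla\sigma\cdot h)^2\le\sigma(X)^2\,h^{\sf T}\nabla^2F(X)h\quad\text{for all }h.$$
Hence $F+\ln\sigma$ is convex, and its gradient inequality is (b).

Along $X_s=X+s(Y-X)$, part (a) gives $\frac{d}{ds}F(X_s)\le n/(1-s)$. Integration over $[0,1-\eta]$ proves (c). ∎

Let $g=\max\{f-\epsilon,0\}$, which is positive exactly at unsafe points. For $\tau>0$, let $\hat g(\mathbf y,\tau)=\tau g(\mathbf y/\tau)$. This function is convex and positively homogeneous, and hence subadditive. We apply Lemma 1 to
$$\Omega=\{(\mathbf y,\tau)\in\mathbb R^n\mid\tau>0,\ \hat g(\mathbf y,\tau)<1\}.$$
By homogeneity, every point with $\tau>0$ and $\hat g\le1$ belongs to $\operatorname{cl}\Omega$. We write $\hat{\mathbf u}=(\mathbf u,1)$.

**Definition 2.** The *potential* of an unsafe point $\mathbf u$ is
$$\Psi(\mathbf u)=F\Big(\frac{\hat{\mathbf u}}{2g(\mathbf u)}\Big)+n\ln g(\mathbf u).$$

Barriers also serve as potentials in Vaidya's cutting-plane method [13], where they select the query points. Here $F$ is used only in the analysis, and $\Psi$ takes the place of Radzik's product of value and slope.

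Define
$$\omega=\psi(1-\gamma/2)\ge\gamma^2/8 .$$

**Proposition 2.** *For every unsafe $\mathbf x\in P(c+1)$, there is an unsafe vertex $\mathbf w$ of $P(c)$ with $\Psi(\mathbf w)\ge\Psi(\mathbf x)+\omega$.*

*Proof:* Write $\mathbf x=\sum_i\theta_i\mathbf w_i$ as a convex combination of vertices of $P(c)$. Let $g_i=g(\mathbf w_i)$ and $I=\{i\mid g_i>0\}$. By convexity,
$$m:=\sum_i\theta_ig_i\ge g(\mathbf x)>0.$$
For $i\in I$, define weights $\pi_i=\theta_ig_i/m$, which sum to one. Also define
$$X=\frac{\hat{\mathbf x}}{2m},\qquad Y_i=\frac{\hat{\mathbf w}_i}{2g_i}\ \ (i\in I),\qquad K=\sum_{i\notin I}\frac{\theta_i\hat{\mathbf w}_i}{2m}.$$
Then $X,Y_i\in\Omega$ and $X=\sum_{i\in I}\pi_iY_i+K$.

*Step 1: safe vertices.* By subadditivity, $X+sK\in\Omega$ for all $s\ge0$. Letting $s\to\infty$ in Lemma 1(a) gives $\nabla F(X)\cdot K\le0$. Therefore
$$\sum_{i\in I}\pi_i\nabla F(X)\cdot(Y_i-X)\ge0.\tag{2}$$

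*Step 2: unsafe vertices.* Fix $i\in I$, and let $\ell$ be the cut at $\mathbf w_i$. The functions
$$\sigma_1(\mathbf y,\tau)=1-\tau\big(\ell(\mathbf y/\tau)-\epsilon\big),\qquad\sigma_2(\mathbf y,\tau)=\tau$$
are affine. They are positive on $\Omega$ because $\ell-\epsilon\le g$.

Put $r_k=\sigma_k(Y_i)/\sigma_k(X)$ for $k=1,2$, so that $r_2=m/g_i$. Put also $b=1-\gamma/2$ and $\rho=\epsilon/(2m)$. From $\ell(\mathbf x)\le0$ and $\ell(\mathbf w_i)\ge\gamma(g_i+\epsilon)$, we get
$$\sigma_1(X)\ge1+\rho,\qquad\sigma_1(Y_i)\le b+\rho(1-\gamma)r_2.$$
Hence $r_1\le\max\{b,(1-\gamma)r_2\}$, and there are two cases.

- If $r_1\le b$, then $\psi(r_1)\ge\psi(b)=\omega$.
- Otherwise $(1-\gamma)r_2>b$. Since $b^2\ge1-\gamma$, this gives $r_2>1/b$. Then $\psi(r_2)\ge\psi(1/b)\ge\omega$, because $\psi(1/b)-\psi(b)=1/b-b+2\ln b\ge0$ for $b\le1$.

In both cases, Lemma 1(b) yields
$$F(Y_i)\ge F(X)+\nabla F(X)\cdot(Y_i-X)+\omega.$$
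Averaging over $i\in I$ and using (2), we obtain
$$\sum_{i\in I}\pi_iF(Y_i)\ge F(X)+\omega.\tag{3}$$

*Step 3: change of scale.* For $s\ge g(\mathbf x)$, let $Z_s=\hat{\mathbf x}/(2s)$. Since $2Z_s\in\operatorname{cl}\Omega$, Lemma 1(a) gives
$$\frac d{ds}\big(F(Z_s)+n\ln s\big)=\frac{n-\nabla F(Z_s)\cdot Z_s}{s}\ge0.$$
Comparing $s=m$ with $s=g(\mathbf x)$ shows that
$$F(X)+n\ln m\ge\Psi(\mathbf x).\tag{4}$$
Finally, Jensen's inequality gives
$$\sum_{i\in I}\pi_i\ln\frac m{g_i}\le\ln\sum_{i\in I}\theta_i\le0.\tag{5}$$
Together, (3)–(5) imply $\sum_{i\in I}\pi_i\Psi(\mathbf w_i)\ge\Psi(\mathbf x)+\omega$. Some $\mathbf w_i$ has potential at least this average. ∎

**Proposition 3.** *For all unsafe $\mathbf x,\mathbf w\in P(0)$,*
$$\Psi(\mathbf w)-\Psi(\mathbf x)\le2n\ln\big(2+R/g(\mathbf x)\big).$$

*Proof:* Let $a=g(\mathbf x)$, and put
$$\eta=\frac a{R+2a},\qquad\alpha=\frac1{2g(\mathbf w)},\qquad\beta=\frac1{2(R+2a)}.$$
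Let $X=\hat{\mathbf x}/(2a)$ and $Z=\alpha\hat{\mathbf w}$. Since $g(\mathbf w)\le a+R$, we have $\alpha>\beta$. Moreover,
$$Z-\eta X=(\alpha-\beta)\Big(\mathbf w+\frac\beta{\alpha-\beta}(\mathbf w-\mathbf x),\ 1\Big).$$
The Lipschitz property of $g$ gives
$$\hat g(Z-\eta X)\le(\alpha-\beta)g(\mathbf w)+\beta R\le\tfrac12+\beta R=1-\eta.$$
Thus $Z=\eta X+(1-\eta)Y$ for some $Y\in\operatorname{cl}\Omega$. By Lemma 1(c), $F(Z)\le F(X)+n\ln(2+R/a)$. Adding $n\ln(g(\mathbf w)/a)\le n\ln(1+R/a)$ completes the proof. ∎

### B. Proof of Geometric Convergence

**Theorem 1.** *Let $\epsilon\ge0$, $\gamma\in(0,1]$, and $\delta>0$. For every choice of $\gamma$-cuts, $E(c)\le\epsilon+\delta$ whenever*
$$c\ge\frac{2(d+1)}\omega\ln\Big(2+\frac R\delta\Big).\tag{6}$$
*The factor $2/\omega$ is at most $16/\gamma^2$, and is less than $10.4$ when $\gamma=1$.*

*Proof:* If not, some $\mathbf x\in P(c)$ has $g(\mathbf x)>\delta$. Applying Proposition 2 a total of $c$ times gives an unsafe $\mathbf w\in P(0)$ with $\Psi(\mathbf w)\ge\Psi(\mathbf x)+c\omega$. Proposition 3 then implies $c\omega<2n\ln(2+R/\delta)$, which contradicts (6). For $\gamma=1$, we have $\omega=\ln2-\frac12>0.193$. ∎

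The first corollary converts violation into distance. Its constants, unlike those of Theorem 1, may depend on the network.

**Corollary 1.** *For a network with $\mathcal U'\ne\varnothing$ and $\epsilon=0$, the Hausdorff distance between $P(c)$ and $\mathcal U'$ tends to zero geometrically.*

*Proof:* On the compact set $P(0)$, the functions $f$ and $\operatorname{dist}(\cdot,\mathcal U')$ are continuous and semialgebraic, and have the same zeros. By Łojasiewicz's inequality [14, Cor. 2.6.7], $\operatorname{dist}(\cdot,\mathcal U')\le Cf^\kappa$ on $P(0)$ for some $C,\kappa>0$. Since $\mathcal U'\subseteq P(c)$, Theorem 1 gives the claim. ∎

The second corollary concerns progressive vertex enumeration [9], which approximates a convex body $A\subset\mathbb R^d$ by inner polytopes $Q(c)$. For each facet of $Q(c)$ whose hyperplane does not support $A$, it finds a point of $A$ that maximizes the outer normal. Then $Q(c+1)$ is the convex hull of $Q(c)$ and these points.

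**Corollary 2.** *Suppose that $Q(0)$ contains the Euclidean ball of radius $r_1$ about the origin, and that $A$ lies in the concentric ball of radius $r_2$. Then $A\subseteq(1+\delta)Q(c)$ whenever*
$$c\ge10.4(d+1)\ln\Big(2+\frac{2r_2}{r_1\delta}\Big).$$

*Proof:* Let $P(c)$ be the polar of $Q(c)$, and let
$$f(\mathbf u)=\max\Big\{0,\ \max_{\mathbf a\in A}\mathbf a\cdot\mathbf u-1\Big\}.$$
The vertices of $P(c)$ are the scaled facet normals of $Q(c)$. Adding a maximizer $\mathbf a$ to $Q(c)$ adds the 1-cut $\mathbf a\cdot\mathbf u-1\le0$ to $P(c)$. The polars therefore follow Algorithm 1 with $\epsilon=0$.

Assumption 1 holds for the norm $r_2\|\cdot\|_2$ with $R=2r_2/r_1$. By Theorem 1, $\mathbf a\cdot\mathbf u\le1+\delta$ for all $\mathbf a\in A$ and $\mathbf u\in P(c)$. This is the claimed inclusion. ∎

### C. Proof of Finite Termination

Theorem 1 leaves open that vertices with violation slightly above $\epsilon$ keep appearing, so that the stopping test is met much later. We exclude this for exact cuts. The last step of the proof is the determinant argument used for the eluder dimension of linear functions [15].

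**Theorem 2.** *Let $P(0)$ be a cube, $\gamma=1$, and $0<\epsilon\le R/2$. Then*
$$T\le50(d+1)\ln\frac{(d+1)R}\epsilon.$$
*In particular, this holds for every network with $R=d\Delta$.*

*Proof:* Put
$$\zeta=\frac{nR}\epsilon\ge4,\qquad M=\lceil6n\ln\zeta\rceil,\qquad\delta=\frac\epsilon{3M},\qquad c_0=\big\lceil10.4\,n\ln(2+R/\delta)\big\rceil.$$
Then $M\le7n\ln\zeta$, so $2+R/\delta\le2+21\zeta\ln\zeta\le\zeta^4$. Consequently,
$$c_0+M\le47.6\,n\ln\zeta+2\le50n\ln\zeta.$$
By Theorem 1, $f\le\epsilon+\delta$ on $P(c_0)$. Suppose that $P(c_0+M)$ still has an unsafe vertex $\mathbf x_0$.

*Step 1: a chain of vertices.* For $k=1,\dots,M$, we choose an unsafe vertex $\mathbf x_k$ of $P(c_0+M-k)$ such that
$$S_k(\mathbf x_k)>0,\qquad\text{where}\quad a_i=\ell_{\mathbf x_i}-\epsilon,\quad S_k=\sum_{i=1}^ka_i.$$
The polytope $P(c_0+M-1)$ contains $\mathbf x_0$, so by convexity it has an unsafe vertex. Any such vertex serves as $\mathbf x_1$.

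Given $\mathbf x_k$ with $k<M$, let $\mathbf x_{k+1}$ be a vertex that maximizes $S_k$ over $P(c_0+M-k-1)$. This polytope contains $\mathbf x_k$, so $S_k(\mathbf x_{k+1})>0$. Since $S_k\le k(f-\epsilon)$, the vertex $\mathbf x_{k+1}$ is unsafe. Its cut is exact, so $a_{k+1}(\mathbf x_{k+1})>0$, and hence $S_{k+1}(\mathbf x_{k+1})>0$.

The numbers $a_1(\mathbf x_k),\dots,a_k(\mathbf x_k)$ are each at most $\delta$ and have a positive sum. Their absolute values therefore sum to at most $2k\delta\le2\epsilon/3$. In addition, $\mathbf x_k$ satisfies the cut made at $\mathbf x_{k+1}$. Thus, for $0\le k<M$,
$$\sum_{i=1}^ka_i(\mathbf x_k)^2\le\frac{\epsilon^2}2,\qquad a_{k+1}(\mathbf x_k)\le-\epsilon.\tag{7}$$

*Step 2: the length of the chain.* Each $a_i$ is 1-Lipschitz, being an affine minorant of a 1-Lipschitz function on $\mathbb R^d$. It changes sign on $P(0)$, so $|a_i|\le R$ there.

Rescale the cube to $[-1,1]^d$. In these coordinates, let $\mathbf a_i\in\mathbb R^n$ be the coefficient vector of $a_i$, including its constant term. Then
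$$\|\mathbf a_i\|_2\le\|\mathbf a_i\|_1=\max_{P(0)}|a_i|\le R,\qquad\|\hat{\mathbf x}_k\|_2^2\le n.$$
Define
$$\mathbf H_k=\frac{\epsilon^2}{2n}\mathbf I+\sum_{i=1}^k\mathbf a_i\mathbf a_i^{\sf T}.$$
By (7), $\hat{\mathbf x}_k^{\sf T}\mathbf H_k\hat{\mathbf x}_k\le\epsilon^2\le a_{k+1}(\mathbf x_k)^2$. The Cauchy–Schwarz inequality now gives
$$\frac{\det\mathbf H_{k+1}}{\det\mathbf H_k}=1+\mathbf a_{k+1}^{\sf T}\mathbf H_k^{-1}\mathbf a_{k+1}\ge1+\frac{a_{k+1}(\mathbf x_k)^2}{\hat{\mathbf x}_k^{\sf T}\mathbf H_k\hat{\mathbf x}_k}\ge2.$$
Since $\det\mathbf H_M\le(\operatorname{tr}\mathbf H_M/n)^n$, it follows that
$$\zeta^4\le2^{M/n}\le1+\frac{2MR^2}{\epsilon^2}\le1+7\zeta^2\ln\zeta.$$
This is false for $\zeta\ge4$. Hence $T\le c_0+M$. ∎

## IV. Tightness of the Iteration Bound

Since all vertices are cut at once, one might expect a rate independent of $d$. We show that a shared voltage limit can prevent this. Every vertex may blame the same generator, so that an iteration improves only one coordinate.

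### A. A Star Feeder

Join the root to a hub bus $h$, and the hub to leaf buses $j=1,\dots,d$. The data, in p.u., are as follows.

- Each line has impedance matrix $z\mathbf I_3$, with $z=0.06+0.08\mathrm i$.
- The root voltages have magnitude 1. All other magnitudes are limited to $[0.9,1.1]$.
- Injections on phases $b$ and $c$ are fixed at zero.
- On phase $a$, the hub has active and reactive limits $\pm30(d+1)$.
- On phase $a$, leaf $j$ has renewable output $u_j$ and fixed reactive injection $-3.42$. Its controllable active injection lies in $[3.86-b_j,\,3.86+b_j]$, where $b_j=1-2^{-1-(j-1)/d}$.

Let $J_j=[1-b_j,1+b_j]$. Let $t_j$ be $u_j$ minus its nearest point in $J_j$.

**Proposition 4.** *If $|t_j|\le2$ for all $j$, then*
$$f(\mathbf u)=\frac1{81}\max_jt_j^2,\tag{8}$$
*and a rank-one matrix attains the minimum in (1). Moreover, $\mathcal U=\mathcal U'=\prod_jJ_j$.*

*Proof:* All quantities refer to phase $a$ unless stated otherwise. Among the net injections permitted at leaf $j$, the one with real part nearest to $4.86$ is $s_j^*=4.86+t_j-3.42\mathrm i$. Direct calculation gives
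$$0.81-\bar zs_j^*=(0.8+0.6\mathrm i)(0.99+0.1t_j\mathrm i),\qquad\frac{|0.81-\bar zs_j^*|^2}{0.81}=1.21+\frac{t_j^2}{81}.\tag{9}$$

*Lower bound.* Take any feasible $\mathbf W$, and write $s_j=p_j+\mathrm iq_j$. Then $\mathbf W_{jh}=v_j-\bar zs_j$. Positive semidefiniteness implies, for every $\chi\in\mathbb C$,
$$v_h\ge2\operatorname{Re}\big(\chi(v_j-\bar zs_j)\big)-|\chi|^2v_j.$$
Choose $\bar\chi=(0.81-\bar zs_j^*)/0.81$. By (9), the inequality becomes
$$v_h-1.21\ge\frac{t_j^2}{81}+\big(1-|1-\chi|^2\big)(v_j-0.81)+\frac{2t_j}{81}(p_j-4.86-t_j)-\frac{11}{45}(q_j+3.42).$$

We have $|1-\chi|=|s_j^*|/8.1<1$. Each of the last three terms is therefore nonnegative when the corresponding limit at leaf $j$ holds, and has slope at most one in magnitude. So each is at least minus the violation of that limit. The violations at the hub and at leaf $j$ thus sum to at least $t_j^2/81$. This holds for every $j$.

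*Upper bound.* Set $v_h=1.21+\max_jt_j^2/81<1.26$ and $V_h=\sqrt{v_h}$. Consider the function $v\mapsto|v-\bar zs_j^*|^2/v$. By (9), its value at $0.81$ is at most $v_h$. Taking the component along $0.8+0.6\mathrm i$ shows that its value at $1.21$ is at least $(0.99+0.32)^2/1.21>1.4$. It therefore equals $v_h$ at some $v_j\in[0.81,1.21]$.

Put $V_j=(v_j-\bar zs_j^*)/V_h$. Then $|V_j|^2=v_j$, and the injection at leaf $j$ is $s_j^*$. Each line draws apparent power at most $1.13\cdot2.23/0.1<30$ from the hub, so the hub's injection limits hold. On phases $b$ and $c$, give every bus the root voltage. The only violation is then $v_h-1.21$, which proves (8).

By (8), $\prod_jJ_j\subseteq\mathcal U$, and $f$ has no other zeros near this box. Since the zero set of $f$ is convex, it equals the box. ∎

### B. Exact Iteration Count

**Theorem 3.** *On the star feeder, run Algorithm 1 with $P(0)=[0,2]^d$, $\gamma=1$, and $0<\epsilon<1/324$. For every choice of 1-cuts,*
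$$E(c)=\frac{4^{-c/d}}{324}\quad(0\le c\le T),\qquad T=\Big\lceil d\log_4\frac1{324\epsilon}\Big\rceil.$$

*Proof:* We show by induction that, for $c\le T$,
$$P(c)=\prod_j[1-b_j-e_j,\ 1+b_j+e_j],\qquad\{e_1,\dots,e_d\}=\{2^{-1-k/d}\mid k=c,\dots,c+d-1\}.$$
This holds for $c=0$ by the choice of $b_j$.

Assume it for $c$, and let $j$ be the unique index with $e_j=2^{-1-c/d}$. By (8), $f=t_j^2/81$ near every vertex of $P(c)$. All vertices thus have violation $4^{-c/d}/324$, and each has a unique tangent plane.

If this violation exceeds $\epsilon$, the cuts are $\pm(u_j-1)\le b_j+e_j/2$, and both signs occur. The iteration halves $e_j$ and leaves the other margins unchanged. This completes the induction, and the formula for $T$ follows. ∎

Theorems 2 and 3 answer the question posed in Section I.

**Corollary 3.** *Let $\gamma=1$, $\Delta=2$, and $0<\epsilon\le1/(1000d)$. The largest iteration count over all three-phase radial networks with $d$ renewable generators is $\Theta(d\log(1/\epsilon))$, with absolute constants.*

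*Remark:* In the experiment of [2], where $d=3$, the error falls by an average factor of about 4.1 per iteration. On the star feeder with $d=3$, the factor is $4^{1/3}\approx1.59$. Geometric decay is guaranteed, but the observed speed is not.

### C. Impact of Conditioning

The star feeder operates at its voltage limits, and (8) grows only quadratically with the distance to $\mathcal U'$. The next example shows that a large interior and a linear error bound do not by themselves improve the order in Theorem 1. It satisfies Assumption 1, but we do not claim that it arises from a network.

Let $d\ge2$, $\mathbf u=(y_1,\dots,y_{d-1},t)$, and $P(0)=[-1,1]^{d-1}\times[0,2]$. For integers $l\ge0$, put $s_l=2^{-l}$ and
$$L_l(y)=2s_l|y|-s_l^2=y^2-(|y|-s_l)^2.$$
With $\mu_j=\frac12\,4^{-(j-1)/(d-1)}$, define
$$f(\mathbf u)=\max\Big\{0,\ \sup_{j,l}\mu_j\big(L_l(y_j)-t\big)\Big\}.\tag{10}$$
This function is convex and 1-Lipschitz for the $\ell_1$ norm. It vanishes on the half $t\ge1$ of the cube. Since $\mu_j>1/8$, every $\mathbf u\in P(0)$ can be moved into its zero set by raising $t$ by at most $8f(\mathbf u)$.

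**Proposition 5.** *For (10), Algorithm 1 with $\gamma=1$ has $E(c)=\frac12\,4^{-c/(d-1)}$ for all $c\le T$.*

*Proof:* Write $c=k(d-1)+r$ with $0\le r<d-1$. Let $k_j=k+1$ for $j\le r$, and $k_j=k$ otherwise. We show by induction that $P(c)$ is the cube intersected with the constraints $t\ge L_l(y_j)$ for $l<k_j$. This is immediate for $c=0$.

Constraint $l$ reads $|y_j|\le(t+s_l^2)/(2s_l)$. Constraint $l+1$ is stronger than constraint $l$ exactly when $t<s_ls_{l+1}$. Let $t^*=s_{k-1}s_k$ if $k\ge1$, and $t^*=1$ if $k=0$.

For $t\ge t^*$, all missing constraints are implied, so $f=0$ on that part of $P(c)$. For $0\le t\le t^*$, the slices of $P(c)$ are boxes whose half-widths are affine in $t$. Hence no vertex has $0<t<t^*$.

The remaining vertices have $t=0$ and $|y_j|=s_{k_j}$ for all $j$. At each of them,
$$f=\max_j\mu_j4^{-k_j}=\tfrac12\,4^{-c/(d-1)},$$
and only the term $(j,l)=(r+1,k)$ is active nearby. If these vertices are unsafe, their cuts add exactly the constraint $t\ge L_k(y_{r+1})$. This completes the induction. ∎

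## V. Conclusion

We showed that cutting every infeasible vertex approximates the SDP-relaxed dispatchable region in $\Theta(d\log(1/\epsilon))$ iterations in the worst case. The upper bound uses only convexity and a Lipschitz constant, so it does not depend on the electrical data. The lower bound is attained on a radial feeder whose generators share one voltage limit.

Two matters are not settled here. The leading constant lies between the $1/\ln4\approx0.72$ of Theorem 3 and the $10.4$ of Theorem 1, or the $50$ of Theorem 2 for the stopping test. In addition, our bounds count sequential iterations, not the total number of SDPs, which depends on the number of vertices in each iteration.
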